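# A Short Proof of Convergence for Logit Learning by Valuation in Extensive-Form Games with Simultaneous Moves

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Castiglione and Arslan showed that, in a class of extensive-form games with simultaneous moves, self play under the modified logit learning rule converges almost surely to a perturbed subgame perfect equilibrium. We give a short, self-contained proof under the same hypotheses. The valuation update telescopes into an average, so play at each node is smooth fictitious play with a vanishing error. One deterministic inequality then handles zero-sum and partnership nodes together. The proof uses no differential equation, chain recurrence, or earlier convergence theorem for learning. We also give a short proof of the accompanying maxmin guarantee.**

## I. INTRODUCTION

In learning by valuation, a player in a repeated extensive-form game attaches a number to each move and revises it using the payoffs received. Jehiel and Samet [1] proved convergence and maxmin results for such a rule under perfect information. Castiglione and Arslan [2] allow simultaneous moves and let players choose by logit response. Their main theorem gives convergence to a perturbed subgame perfect equilibrium when simultaneous movers come in pairs with opposite or identical interests. Our objective is to prove this theorem by elementary means.

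The closest references besides [2] are [3] and [4]. Leslie and Collins [3] treat normal-form games, and their argument has four stages:

1. Stochastic approximation theory [5] shows that the valuations approach an internally chain-recurrent set of an ordinary differential equation (ODE).
2. The valuations that arise from beliefs about the opponent form a global attractor of this ODE.
3. Chain-recurrent sets are transferred to a second ODE, the smooth best response dynamics.
4. These sets are identified using Lyapunov functions [6], one for zero-sum games and one for partnership games.

The reference [2] builds on this result.¹ Sayin [4] runs the same four stages with convergent, time-varying payoffs and applies the outcome by backward induction to finite-horizon stochastic games. We know of no proof of the theorem of [2] that avoids this machinery.

In this paper, a telescoping sum replaces the first three stages (Lemma 1). A single inequality for the running averages of the strategies, followed by a brief limit argument, replaces the fourth (Lemma 2). Both lemmas are proved in full. Beyond calculus, we use only the conditional Borel–Cantelli lemma and the strong law for bounded martingale differences.

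Several ingredients are known. The link between valuations and smooth fictitious play appears, at the level of ODEs, in [3]. The Lyapunov functions are those of [6], and the reference [7] treats the two classes of games together in continuous time. Discrete-time estimates of this kind appear in [8] for fictitious play with identical interests and in [9] for logit fictitious play in zero-sum games. Using a noncritical level of a Lyapunov function as a barrier is standard in stochastic approximation [5], [10], and induction on the tree is used in [1]. Our contribution is the direct reduction in Lemma 1 and the resulting assembly of these ideas into one short argument along a fixed sample path.

Section II describes the model, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

*Notation:* $\mathcal P(A)$ is the simplex of probability vectors on a finite set $A$; $\langle\cdot,\cdot\rangle$ is the Euclidean inner product; $\|\cdot\|$ is the maximum norm; $0\log 0=0$.

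¹ The version of [2] available to us omits its appendix. Our account of its method rests on its Section II-B and Remark 2.

## II. SETUP AND MOTIVATION

### A. Stage Game

The game $G$ is played on a finite tree with root $r$, non-terminal nodes $N$, and terminal nodes $Z$. There is a finite set $I$ of strategic players. At $n\in N$, each player $i$ in a set $I(n)\subset I$ picks a move from a finite set $M^i(n)$, and nature may pick a move too. These moves are simultaneous and independent, and together they select an immediate successor of $n$. At $z\in Z$, player $i$ is paid $f^i(z)$.

Nature follows a fixed strategy that gives each of its moves positive probability.² The subgame rooted at $n$ is $G(n)$, and its terminal nodes form the set $Z(n)$. The length of $n$ is the largest number of arcs on a path from $n$ to $Z$, and $L$ is the length of $r$. The game has *perfect information* if exactly one player, possibly nature, moves at each $n\in N$.

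A joint strategy $\sigma$ specifies $\sigma^i(n)\in\mathcal P(M^i(n))$ for all $n\in N$ and $i\in I(n)$. Let $f^i_\sigma(n,m^i)$ be player $i$'s expected payoff in $G(n)$ when $i$ makes the move $m^i$ at $n$ and all other strategic moves follow $\sigma$. This is a polynomial in $\sigma$. For $\lambda>0$, the logit response to a vector $q$ is
$$\beta^\lambda_a(q)=\frac{e^{q_a/\lambda}}{\sum_{a'}e^{q_{a'}/\lambda}}.$$

*Definition 1:* A *$\lambda$-perturbed subgame perfect equilibrium* is a joint strategy $\sigma$ with
$$\sigma^i(n)=\beta^\lambda\big(f^i_\sigma(n,\cdot)\big),\qquad \forall n\in N,\ i\in I(n).$$

*Definition 2:* The *maxmin payoff* $\rho^i(n)$ is the largest expected payoff that a strategy of player $i$ guarantees in $G(n)$ against all strategies of the other strategic players.

² The reference [2] writes "non-negative", but it uses positivity when asserting that all nodes are visited infinitely often. Positivity is needed, since valuations at an unreachable node never change.

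### B. Repeated Game and Learning Rules

The game is played in rounds $t=1,2,\dots$. Round $t$ uses a joint strategy $\sigma_t$, determined by the earlier rounds, and ends at $z_t\in Z$.

Under the *logit learning rule*, $\sigma^i_t(n)=\beta^\lambda(\bar f^i_t(n,\cdot))$. Here the valuation $\bar f^i_t(n,m^i)$ is player $i$'s average payoff over the earlier rounds in which $i$ made the move $m^i$ at $n$. It keeps an arbitrary initial value until there is such a round.

Under the *modified logit learning rule*, $\sigma^i_t(n)=\beta^\lambda(\hat f^i_t(n,\cdot))$, with $\hat f^i_1$ arbitrary. If round $t$ is the $k$-th visit to $n$ and player $i$ makes the move $m^i$ there, then
$$\hat f^i_{t+1}(n,m^i)=\hat f^i_t(n,m^i)+\frac{f^i(z_t)-\hat f^i_t(n,m^i)}{k\,\beta^\lambda_{m^i}(\hat f^i_t(n,\cdot))}.\tag{1}$$
The valuations of moves not made in round $t$ stay the same. We keep the standing assumption of [2].

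*Assumption 1:* When all players use the modified rule, $\sup_t\|\hat f^i_t\|<\infty$ almost surely for each $i\in I$.

Our proof is motivated by the two factors in the denominator of (1). The factor $k$ makes each valuation an exact arithmetic mean of $k$ terms. Division by the selection probability, a device from [11] and [3], makes each term an unbiased estimate of the current value of the move. That value is linear in the opponent's strategy at the node. Each player therefore responds, in effect, to the average of the opponent's past strategies.

## III. MAIN RESULTS

As in [2], let $\mathcal G^\lambda$ be the class of games with the following properties.

1. $|I(n)|\le 2$ for all $n\in N$.
2. If $I(n)=\{i,j\}$ with $i\ne j$, there is a sign $s\in\{-1,1\}$, which may depend on $n$, such that $f^j=sf^i$ on $Z(n)$.
3. For each $n\in N$, the set of $\lambda$-perturbed subgame perfect equilibria of $G(n)$ is finite.

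*Theorem 1 ([2, Theorem 1]):* Let $\lambda>0$ and $G\in\mathcal G^\lambda$. Suppose that all players use the modified logit learning rule and that Assumption 1 holds. Then, with probability one, $\sigma_t$ converges and its limit is a $\lambda$-perturbed subgame perfect equilibrium of $G$.

*Remark 1:* The limit of play below a node is random and depends on the whole future. This causes no difficulty here. Probability enters only through Lemma 1, which holds in every game and does not refer to that limit. The induction on the tree is deterministic.

*Remark 2:* The references [3] and [4] allow more general step sizes. Our reduction uses the step size $1/k$, which is the one prescribed by the rule of [2].

The second result of [2] is independent of Theorem 1. We include a short proof so that both results are covered.

*Theorem 2 ([2, Theorem 2]):* Let $G$ have perfect information and let $\epsilon>0$. There is $\bar\lambda>0$ such that, if player $i$ uses the logit learning rule with $\lambda\in(0,\bar\lambda]$, then, whatever learning rules the others use,
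$$\liminf_{t\to\infty}\frac1t\sum_{k=1}^t f^i(z_k)\ge\rho^i(r)-\epsilon\qquad\text{almost surely.}$$

## IV. CONCLUSION

Convergence of modified logit learning follows from an averaging identity, one inequality, and induction on the tree. Zero-sum and partnership nodes differ only in the choice of one smooth function. We have not removed Assumption 1, nor treated self play under the unmodified rule, whose valuations average over different rounds for different moves.

## APPENDIX

We use two textbook facts about a filtration $(\mathcal F_k)$; see [12, Ch. 12].

**(F1)** Let $C_k\in\mathcal F_{k+1}$ be events. Almost surely on $\{\sum_kP[C_k|\mathcal F_k]=\infty\}$, infinitely many $C_k$ occur.

**(F2)** Let $\xi_k$ be $\mathcal F_{k+1}$-measurable and bounded by a common constant, with $E[\xi_k|\mathcal F_k]=0$. Then $\frac1k\sum_{j\le k}\xi_j\to0$ almost surely.

### A. Proof of Theorem 1

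*Lemma 1:* Suppose that all players use the modified rule and that Assumption 1 holds. Almost surely, each $n\in N$ is visited in infinitely many rounds $t_1<t_2<\cdots$, and for all $i\in I(n)$ and $m^i\in M^i(n)$,
$$\hat f^i_{t_{k+1}}(n,m^i)=\frac1k\sum_{j=1}^k f^i_{\sigma_{t_j}}(n,m^i)+o(1).\tag{2}$$

*Proof:* On a path with bounded valuations, all move probabilities are bounded away from zero. So is the conditional probability of reaching $n$ in each round, and (F1) gives infinitely many visits.

Let $q_k=\hat f^i_{t_k}(n,m^i)$. Let $\pi_k$ be the probability that $\sigma^i_{t_k}(n)$ gives to $m^i$, and let $\chi_k$ be the indicator that $i$ makes this move at the $k$-th visit. By (1),
$$kq_{k+1}-(k-1)q_k=q_k+\frac{\chi_k}{\pi_k}\big(f^i(z_{t_k})-q_k\big)=:Y_k .$$
Summing gives $q_{k+1}=\frac1k\sum_{j\le k}Y_j$.

Let $\mathcal F_k$ record the play up to the $k$-th arrival at $n$, before the moves there are drawn. Given $\mathcal F_k$, the rest of the round is a play of $G(n)$ under $\sigma_{t_k}$. Hence
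$$\xi_k:=Y_k-f^i_{\sigma_{t_k}}(n,m^i)$$
has conditional mean zero. For each integer $K$, the variables $\xi_k\mathbf 1\{\|\hat f^i_{t_k}\|\le K\}$ are uniformly bounded, and the indicator is $\mathcal F_k$-measurable. By (F2), almost surely their averages tend to zero for all $K$. By Assumption 1, on almost every path some $K$ makes all the indicators equal to one. This gives (2). ∎

For the next lemma, let $X\subset\mathbb R^d$ be a finite product of simplices. Let $\beta:\mathbb R^d\to X$ apply $\beta^\lambda$ to each block of coordinates. This map is Lipschitz, and it is the gradient of
$$\Lambda(q)=\lambda\sum_{\text{blocks }J}\log\sum_{a\in J}e^{q_a/\lambda}.$$

*Lemma 2:* Let $B$ be a $d\times d$ matrix with $B^\top=\pm B$. Suppose that the set $S$ of fixed points of $b(x):=\beta(Bx)$ in $X$ is finite. Let $p_k\in X$ and $x_k=\frac1k\sum_{j\le k}p_j$. If $p_{k+1}-b(x_k)\to0$, then $p_k$ converges to a point of $S$.

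*Proof:* *Step 1: the inequality.* The entropy $H(x)=-\lambda\sum_ax_a\log x_a$ is concave and uniformly continuous on $X$. Put
$$D(x):=\langle Bx,b(x)-x\rangle+H(b(x))-H(x)=\lambda\sum_ax_a\log\frac{x_a}{b_a(x)}.$$
The equality holds because $Bx-\lambda\log b(x)$ is constant on each block. Thus $D/\lambda$ is a sum of relative entropies, so $D$ is continuous, nonnegative, and zero exactly on $S$.

If $B^\top=B$, let $g(x)=\frac12\langle x,Bx\rangle$, so that $\nabla g(x)=Bx$. Otherwise let $g(x)=-\Lambda(Bx)$. Then $\nabla g(x)=Bb(x)$, and $\langle Bv,v\rangle=0$ for $v=b(x)-x$. In both cases $g$ is smooth and
$$\langle\nabla g(x),b(x)-x\rangle=\langle Bx,b(x)-x\rangle.\tag{3}$$

Let $V=g+H$. Since $x_{k+1}=x_k+(p_{k+1}-x_k)/(k+1)$, Taylor's formula for $g$ and the concavity of $H$ give
$$(k+1)\big(V(x_{k+1})-V(x_k)\big)\ge\langle\nabla g(x_k),p_{k+1}-x_k\rangle+H(p_{k+1})-H(x_k)-O(1/k).$$
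Replacing $p_{k+1}$ by $b(x_k)$ changes the right side by $o(1)$. By (3),
$$V(x_{k+1})-V(x_k)\ge\frac{D(x_k)-\epsilon_k}{k+1},\qquad\epsilon_k\to0.\tag{4}$$

*Step 2: the limit.* Suppose that $(x_k)$ has a limit point $y\notin S$. Choose $\delta>0$ such that $D\ge2\delta$ within distance $2\delta$ of $y$. Take $k$ large with $\|x_k-y\|\le\delta$, and let $\ell=\lfloor(1+\delta)k\rfloor$. For $k\le j\le\ell$ we have $\|x_j-x_k\|\le(j-k)/k\le\delta$, so $D(x_j)-\epsilon_j\ge\delta$. Summing (4) gives
$$V(x_\ell)-V(x_k)\ge\delta\,\frac{\ell-k}{\ell}.$$
The right side tends to $\delta^2/(1+\delta)$. Letting $x_k\to y$ along a subsequence, we obtain $\limsup_kV(x_k)>V(y)$.

Since $S$ is finite, there is $c\notin V(S)$ with $V(y)<c<\limsup_kV(x_k)$. The continuous function $D+|V-c|$ is positive on the compact set $X$, so its minimum exceeds $\epsilon_k$ for all large $k$. For such $k$, (4) gives
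$$V(x_{k+1})\ge V(x_k)-\frac{|V(x_k)-c|}{k+1}.$$
In particular, $V(x_k)\ge c$ implies $V(x_{k+1})\ge c$. As $V(x_k)\ge c$ infinitely often, it holds for all large $k$. This contradicts $V(y)<c$.

Hence all limit points of $(x_k)$ lie in the finite set $S$. Since $x_{k+1}-x_k\to0$, the sequence converges to one point $x^*\in S$. Finally, $p_{k+1}=b(x_k)+o(1)\to x^*$. ∎

*Proof of Theorem 1:* Fix a sample path on which the conclusion of Lemma 1 holds. We show, by induction on the length of $n$, that the restriction of $\sigma_t$ to $G(n)$ converges to a $\lambda$-perturbed subgame perfect equilibrium of $G(n)$. The case $n=r$ is the theorem.

There is nothing to prove at a terminal node. Let $n\in N$, assume the claim for its immediate successors, and let $\sigma^*$ be the limit of $\sigma_t$ below $n$. If $I(n)$ is empty, we are done. If $I(n)=\{i\}$, then $f^i_{\sigma_t}(n,\cdot)$ depends only on play below $n$ and tends to $f^i_{\sigma^*}(n,\cdot)$. By (2), $\sigma^i_t(n)\to\beta^\lambda(f^i_{\sigma^*}(n,\cdot))$, as required.

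By condition 1, the only remaining case has two players, say $I(n)=\{1,2\}$. Let $A_t(m^1,m^2)$ be player 1's expected payoff when $(m^1,m^2)$ is played at $n$ and $\sigma_t$ is followed afterwards. The expectation includes any move of nature at $n$. Then $A_t\to A$, the corresponding matrix for $\sigma^*$. By condition 2, player 2's payoff matrix is $sA_t$. Put
$$B=\begin{pmatrix}0&A\\ sA^\top&0\end{pmatrix},\qquad p_k=\big(\sigma^1_{t_k}(n),\sigma^2_{t_k}(n)\big),\qquad x_k=\frac1k\sum_{j\le k}p_j .$$
Then $B^\top=sB$ and $\big(f^i_{\sigma_{t_k}}(n,\cdot)\big)_{i=1,2}=Bp_k+o(1)$. By (2), the valuations at visit $k+1$ equal $Bx_k+o(1)$. Therefore
$$p_{k+1}=\beta(Bx_k)+o(1).$$

By Definition 1, each solution of $x=\beta(Bx)$, played at $n$ and followed by $\sigma^*$, is a $\lambda$-perturbed subgame perfect equilibrium of $G(n)$. By condition 3, there are finitely many solutions. By Lemma 2, $p_k$ converges to one of them. Since the strategies at $n$ equal $p_{k+1}$ throughout $t_k<t\le t_{k+1}$, the induction is complete. ∎

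### B. Proof of Theorem 2

We drop the superscript $i$ and identify moves with the successors they lead to. Backward induction gives $\rho=f$ on $Z$. It also gives $\rho(n)$ as the maximum, the minimum, or the expectation of $\rho$ over the successors of $n$, according to whether $i$, an opponent, or nature moves at $n$.

Let $R$ be the largest range of any player's payoffs, and let $\mu$ be the largest number of moves at a node. Put $\delta=\epsilon/(3L)$ and choose $\bar\lambda>0$ with $R\mu e^{-\delta/\bar\lambda}\le\delta$.

We prove the following claim by induction on the length $\ell$ of $n$. *Almost surely, if $n$ is visited infinitely often, then the average payoff $u_k$ over its first $k$ visits satisfies $\liminf_k u_k\ge\rho(n)-3\delta\ell$.* The claim is trivial for $\ell=0$, and for $n=r$ it is the theorem. When applying (F2) along the visits to $n$, we set $\xi_k=0$ if there is no $k$-th visit.

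Suppose first that $i$ does not move at $n$. Let $w_k(m)$ be the fraction of the first $k$ visits that lead to $m$. A successor visited finitely often has $w_k(m)\to0$, so the induction hypothesis gives
$$u_k\ge\sum_m w_k(m)\rho(m)-3\delta(\ell-1)-o(1).$$
At an opponent's node the sum is at least $\rho(n)$. At a chance node it tends to $\rho(n)$ by (F2). The claim follows in both cases.

Now suppose that $i$ moves at $n$, and let $c=\rho(n)-3\delta\ell+\delta$. The valuations $\bar f_t$ are bounded, so by (F1) every move at $n$ is made infinitely often. By the induction hypothesis, a move $m^*$ with $\rho(m^*)=\rho(n)$ eventually has valuation above $c+\delta$.

Call a visit *bad* if the move made has valuation below $c$ when it is chosen. Eventually, the conditional probability of a bad visit is at most $\mu e^{-\delta/\lambda}$. By (F2), the number $\kappa_k$ of bad visits among the first $k$ is at most $k\mu e^{-\delta/\lambda}+o(k)$.

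For each move $m$, consider its last use among the first $k$ visits that was not bad, if there is one. The earlier uses of $m$, if any, have average payoff at least $c$, and all later uses are bad. Thus all but at most $\mu+\kappa_k$ of the $k$ visits fall into groups with average payoff at least $c$. Every payoff is at least $c-R$, so
$$ku_k\ge kc-R(\mu+\kappa_k).$$
Hence $\liminf_k u_k\ge c-\delta=\rho(n)-3\delta\ell$. ∎
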